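# Dominating the Efron–Morris estimator by a check at the origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of an $n\times p$ normal mean matrix with identity covariance and $n\ge p+2$, comparing risk matrices in the Löwner order. Consider a correction to the James–Stein shrinkage function that is non-negative, non-increasing and absolutely continuous, with slope at least $-2$ wherever the shrinkage factor in a given dimension $d\ge3$ is positive. Applied to the singular values, it dominates the Efron–Morris estimator for all sizes with $n-p+1\ge d$ if and only if its vector version is no worse than the James–Stein estimator at the origin in every dimension from $d$ on. If the monotonicity condition of Maruyama and Takemura also holds, dominance for a size with $n-p+1=d$ is equivalent to one inequality at the origin of $\mathbb R^d$. The slope condition cannot be dropped. The proof uses a matrix version of the Poisson mixture for the noncentral chi-squared distribution, with positive semidefinite weights. As consequences, for all $n\ge p+2$ the Efron–Morris estimator is dominated in the Löwner order by its ridge version with ridge constant one, and by the generalized Bayes estimator for the singular value shrinkage prior.

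**MSC:** 62C20, 62H12. **Keywords:** James–Stein estimator, Efron–Morris estimator, matrix quadratic loss.

## 1. Introduction and main results

Let $X$ be an $n\times p$ matrix with independent entries $X_{ai}\sim\mathcal N(M_{ai},1)$. Put $S=X^\top X$ and assume $k=n-p-1\ge1$. The risk matrix of an estimator $\hat M$ is
$$R(M,\hat M)=\mathrm E_M[(\hat M-M)^\top(\hat M-M)].$$
As in Matsuda and Strawderman (2022), $\hat M_1$ *dominates* $\hat M_2$ if $R(M,\hat M_1)\preceq R(M,\hat M_2)$ for all $M$, where $\preceq$ is the Löwner order. This means that $\hat M_1c$ is at least as good as $\hat M_2c$ for every linear combination $Mc$. Taking traces gives dominance under the Frobenius loss.

Efron and Morris (1972) proposed
$$\hat M_{\rm EM}=X(I-kS^{-1}),\tag{1.1}$$
which for $p=1$ is the estimator $\hat\theta_{\rm JS}$ of James and Stein (1961).

Much is known about improving on $\hat\theta_{\rm JS}$. For $x\sim\mathcal N_\nu(\theta,I)$ with $\nu\ge3$, write
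$$\hat\theta_\psi=\Bigl(1-\frac{\nu-2-\psi(\|x\|^2)}{\|x\|^2}\Bigr)x,\tag{1.2}$$
and suppose that

**A.1** $\psi:[0,\infty)\to[0,\infty)$ is absolutely continuous and non-increasing.

With $W\sim\chi^2_\nu$, the gain at the origin, $\Delta(\nu)=R(0,\hat\theta_{\rm JS})-R(0,\hat\theta_\psi)$, is
$$\Delta(\nu)=\mathrm E\Bigl[\frac{2\psi(W)(\nu-2-W)-\psi(W)^2}{W}\Bigr]=\mathrm E\Bigl[-4\psi'(W)-\frac{\psi(W)^2}{W}\Bigr].\tag{1.3}$$
Throughout, $\psi$ is held fixed as $\nu$ varies.

Baranchik (1964) showed that the positive-part rule dominates $\hat\theta_{\rm JS}$. Kubokawa (1991) proved the same for the generalized Bayes estimator under Stein's (1974) prior, and Kubokawa (1994) extended this to a class of exponentially decaying $\psi$. Maruyama and Takemura (2025) reached polynomial and logarithmic decay. Their key condition is

**A.2** $\psi>0$ and $\Phi(w)=-w\psi'(w)/\psi(w)^2$ is non-decreasing,

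under which dominance at the origin implies dominance everywhere.

For matrices, most results concern the Frobenius loss. Under that loss, (1.1) is improved by unequal shrinkage constants (Stein, 1974), by an additional scalar shrinkage (Efron and Morris, 1976), and by taking positive parts (Tsukuma, 2010). For the risk matrix, Matsuda and Strawderman (2022) proved that (1.1) dominates $X$, and Matsuda (2023) computed an unbiased risk estimate for orthogonally equivariant estimators.

We consider the matrix version of (1.2),
$$\hat M_\psi=\hat M_{\rm EM}+X\psi(S)S^{-1},\tag{1.4}$$
where $\psi$ acts on the eigenvalues of $S$. The usual arguments do not compare it with (1.1). The unbiased estimate of the gain takes negative values, already for $p=1$. The likelihood ratio argument of Maruyama and Takemura does not carry over either, because at $M=0$ the smallest eigenvalue of $S$ is stochastically *smaller* than $\chi^2_{n-p+1}$.

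Even so, the matrix problem reduces to the origin of the vector problem. Fix an integer $d\ge3$ and assume

**A.3** $\psi'(w)\ge-2$ for almost every $w$ with $w+\psi(w)>d-2$.

With $\phi=d-2-\psi$, this asks for $\phi'\le2$ where the shrinkage factor $1-\phi(w)/w$ is positive. It holds if that factor is non-decreasing, since then $\phi'\le\phi/w$. It also holds if the rule preserves the order of the singular values, that is, if $\sigma-\phi(\sigma^2)/\sigma$ is non-decreasing, since then $\phi'\le(1+\phi/w)/2$.

**Theorem 1.1.** *Assume {A.1 & A.3}. The following are equivalent.*

1. *$\Delta(\nu)\ge0$ for every integer $\nu\ge d$.*
2. *$\hat\theta_\psi$ dominates $\hat\theta_{\rm JS}$ in every dimension $\nu\ge d$.*
3. *$\hat M_\psi$ dominates $\hat M_{\rm EM}$ for every $(n,p)$ with $n-p+1\ge d$.*

Under A.2, a single one-dimensional integral decides the question.

**Theorem 1.2.** *Fix $(n,p)$, let $d=n-p+1\ge3$, and assume {A.1 & A.2 & A.3}. Then $\hat M_\psi$ dominates $\hat M_{\rm EM}$ if and only if $\Delta(d)\ge0$. If $\Delta(d)>0$, the risk difference is positive definite for every $M$.*

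For example, we show that
$$X\{I-k(S+I)^{-1}\}\tag{1.5}$$
dominates (1.1) for all $n\ge p+2$.

The method also applies to a generalized Bayes estimator. Let $\hat M_{\rm SVS}$ be the posterior mean under the singular value shrinkage prior $\det(M^\top M)^{-k/2}$ of Matsuda and Komaki (2015). Matsuda and Strawderman (2022) showed that it dominates $X$. The next theorem is Kubokawa's (1991) when $p=1$.

**Theorem 1.3.** *For $n\ge p+2$, $\hat M_{\rm SVS}$ dominates $\hat M_{\rm EM}$. The two risks for estimating $Mc$ are equal if and only if $Mc=0$.*

Section 2 establishes the mixture representation on which all three theorems rest. Section 3 proves Theorem 1.1. Section 4 proves Theorem 1.2 and shows that A.3 cannot be omitted. Section 5 contains examples and the proof of Theorem 1.3. Section 6 bounds the size of the gain, and Section 7 concludes.

## 2. A matrix version of the Poisson mixture

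For $p=1$, risks are computed by writing $\|x\|^2$ as $\chi^2_{\nu+2K}$ with $K$ Poisson. The zonal polynomial expansion of James (1961) extends this to scalar functions of the eigenvalues of $S$. The Löwner order requires an expansion of matrix-valued functions, with positive semidefinite weights.

Call a $p\times p$ matrix function $H(X)$ *equivariant* if
$$H(\Gamma XO)=O^\top H(X)O\qquad\text{for all }\Gamma\in O(n),\ O\in O(p).$$
If $S$ is diagonal and $O$ is a diagonal sign matrix, then $XO=\Gamma X$ for some $\Gamma$. Hence $H(X)$ is diagonal whenever $S$ is. In general, therefore, $H(X)$ is symmetric and is diagonalized by every orthonormal eigenbasis of $S$. We write $\|\cdot\|$ for the Frobenius norm and $\mathrm E_0$ for expectation at $M=0$.

**Theorem 2.1.** *Let $n\ge p$. There are countably many linearly independent, homogeneous, equivariant polynomials $W_\eta$, with $W_\eta(X)\succeq0$ for all $X$, and integers $J_\eta\ge0$ with the following property. Put*
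$$\mathrm E^\eta[H]=\frac{\mathrm E_0\operatorname{tr}(W_\eta H)}{\mathrm E_0\operatorname{tr}W_\eta},\qquad P_\eta(M)=\frac{\mathrm E_0\operatorname{tr}W_\eta}{p}\,e^{-\|M\|^2/2}\,W_\eta(M)\succeq0 .$$
*If $H$ is equivariant and $\mathrm E_0[e^{r\|X\|}\|H\|]<\infty$ for all $r$, then*
$$\mathrm E_M[H]=\sum_\eta \mathrm E^\eta[H]\,P_\eta(M),\qquad \mathrm E_M[M^\top XH]=\sum_\eta J_\eta\,\mathrm E^\eta[H]\,P_\eta(M).\tag{2.1}$$
*One of the $W_\eta(X)$ is a positive multiple of $X^\top X$, and it has $J_\eta=p+1$.*

Taking $H=I$ gives
$$\sum_\eta P_\eta(M)=I,\qquad \sum_\eta J_\eta P_\eta(M)=M^\top M.\tag{2.2}$$
For $p=1$, the $P_\eta$ are the Poisson probabilities and $J_\eta=2K$.

We use four classical facts on rational representations of $GL_p$; see Goodman and Wallach (2009). The irreducible ones are defined over $\mathbb R$ and are indexed by integer highest weights $\lambda_1\ge\dots\ge\lambda_p$. Let $e_i$ denote the unit vectors and $e_{ij}$ the matrix units.

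- **(F1)** Let $\mathcal P$ be the space of polynomials $f$ on $\mathbb R^{n\times p}$ with $f(\Gamma X)=f(X)$ for $\Gamma\in O(n)$. Under $f(X)\mapsto f(XA)$, it is the direct sum of irreducible spaces $V_\kappa$, one for each integer vector $\kappa_1\ge\dots\ge\kappa_p\ge0$. The space $V_\kappa$ has highest weight $2\kappa$ and is homogeneous of degree $2\sum\kappa_i$.
- **(F2)** (Pieri's rule.) The tensor product of the irreducible representation $\lambda$ with the standard representation is the sum of the irreducibles $\lambda+e_i$. With the dual of the standard representation, it is the sum of the irreducibles $\lambda-e_i$. In both cases each non-increasing such weight occurs once.
- **(F3)** The $O(p)$-fixed vectors in the irreducible representation $\lambda$ form a space of dimension one if all $\lambda_i$ are even, and zero otherwise.
- **(F4)** The Casimir element $\sum_{i,j}e_{ij}e_{ji}$ of the enveloping algebra acts on the irreducible representation $\lambda$ as the scalar $C(\lambda)=\sum_j\lambda_j(\lambda_j+p+1-2j)$.

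Step 3 below adapts the reproducing kernel argument for zonal polynomials in Faraut and Korányi (1994). Related expansions and positivity results are known for nonsymmetric Jack polynomials (Baker and Forrester, 1998; Knop and Sahi, 1997), but we do not need them.

*Proof of Theorem 2.1.* Let $\mathcal V$ be the space of column vectors $u=(u_1,\dots,u_p)^\top$ with entries in $\mathcal P$. Give it the Fischer inner product $\langle u,v\rangle=\sum_j\{u_j(\partial)v_j\}(0)$ and the action
$$\{\rho(A)u\}(X)=A^{-\top}u(XA).$$
The adjoint of $\rho(A)$ is $\rho(A^\top)$.

By (F1) and (F2), $\mathcal V$ is the direct sum of homogeneous irreducible spaces $U_\eta$. Here $\eta=(\kappa,i)$ with $i=p$ or $\kappa_i>\kappa_{i+1}$, and $U_\eta\subset V_\kappa\otimes\mathbb R^p$ has highest weight $2\kappa-e_i$. These weights are distinct. Since $\rho(GL_p)$ is closed under adjoints, the $U_\eta$ are mutually orthogonal and the projections onto them commute with $\rho$.

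*Step 1: the integers $J_\eta$.* Let $D_{ij}=\sum_aX_{ai}\,\partial/\partial X_{aj}$ and define $(\mathcal Ju)_i=\sum_jD_{ij}u_j$. The Lie algebra element $e_{ij}$ acts on $\mathcal V$ as $D_{ij}-e_{ji}$. So the Casimir element acts as
$$\sum_{i,j}D_{ij}D_{ji}-2\mathcal J+p.$$
By (F4), $\mathcal J$ acts on $U_\eta$ as the scalar
$$J_\eta=\tfrac12\{C(2\kappa)+p-C(2\kappa-e_i)\}=2\kappa_i+p-i,$$
which is a non-negative integer.

*Step 2: uniqueness.* Let $W$ be an equivariant polynomial with all columns in $U_\eta$. Then $c\mapsto Wc$ is a linear map $\mathbb R^p\to U_\eta$ commuting with $O(p)$. Such maps correspond to $O(p)$-fixed vectors of $U_\eta\otimes\mathbb R^p$. Among the weights $2\kappa-e_i+e_j$, only the one with $j=i$ is even. By (F2) and (F3), $W$ is unique up to a scalar.

*Step 3: existence and positivity.* Let $\{u^{(l)}\}$ be an orthonormal basis of $U_\eta$ and put $K(X,Y)=\sum_lu^{(l)}(X)u^{(l)}(Y)^\top$. From $\rho(A)^*=\rho(A^\top)$ we get
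$$K(XA,Y)=A^\top K(X,YA^\top)A^{-\top}.\tag{2.3}$$
Fix $X_0$ with $X_0^\top X_0=I$ and let $W(X)=K(X,X_0)$. Its columns lie in $U_\eta$. It is equivariant by (2.3), because $X_0O^\top=\Gamma X_0$ for some $\Gamma\in O(n)$.

Also $W\ne0$. Otherwise $K(X_0,X_0)=0$, so every element of $U_\eta$ would vanish at $X_0$. It would then vanish at every $\Gamma X_0A$, that is, at every matrix of full rank.

For a positive diagonal matrix $\Lambda$, (2.3) gives
$$W(X_0\Lambda^2)=\Lambda K(X_0\Lambda,X_0\Lambda)\Lambda^{-1}.$$
The left side is diagonal, and its diagonal entries are those of $K(X_0\Lambda,X_0\Lambda)\succeq0$. By the singular value decomposition and continuity, $W\succeq0$ everywhere.

The Gram matrix of the columns of $W$ commutes with $O(p)$, so it is scalar. Let $W_\eta$ be the positive multiple of $W$ with orthonormal columns.

*Step 4: the expansion.* The function
$$G(M)=e^{\|M\|^2/2}\mathrm E_M[H]=\mathrm E_0[e^{\operatorname{tr}M^\top X}H]$$
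is entire and equivariant. Each homogeneous part of its Taylor series is an equivariant polynomial. By Step 2, projecting the columns of such a part onto $U_\eta$ yields a multiple of $W_\eta$. Hence $G=\sum_\eta\alpha_\eta W_\eta$, summed by degree, where
$$\alpha_\eta=\frac1p\sum_{i,j}\{(W_\eta)_{ij}(\partial)G_{ij}\}(0)=\frac1p\,\mathrm E_0\operatorname{tr}(W_\eta H).$$
This is the first formula in (2.1).

Applying $\mathcal J$, in the variable $M$, to the columns of $G$ gives $\mathrm E_0[e^{\operatorname{tr}M^\top X}M^\top XH]$. Applying it term by term gives $\sum_\eta J_\eta\alpha_\eta W_\eta$. This is the second formula. Both series converge absolutely, as one sees by splitting $H$ into its positive and negative parts.

Finally, $\rho(A)(Sc)=SAc$. So the columns of $S$ span the component of highest weight $e_1$, which has $\kappa=e_1$, $i=1$ and $J_\eta=p+1$. ∎

## 3. Proof of Theorem 1.1

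Statement 3 gives statement 2 by taking $p=1$, and statement 2 gives statement 1 by taking $\theta=0$. It remains to derive statement 3 from statement 1.

Since $W_\eta\succeq0$, the formula $\int f\,d\mu_\eta=\mathrm E^\eta[f(S)]$ defines a probability measure $\mu_\eta$ on $(0,\infty)$. Because $k\ge1$, we have $\mathrm E_0[e^{r\|X\|}\operatorname{tr}S^{-1}]<\infty$ for all $r$. Thus $\int w^{-1}d\mu_\eta<\infty$, and Theorem 2.1 applies to all functions used below.

Expanding the loss, and noting that $\mathrm E_M[M^\top X\psi(S)S^{-1}]$ is symmetric by (2.1), we obtain
$$\begin{aligned}R(M,\hat M_{\rm EM})-R(M,\hat M_\psi)&=\mathrm E_M\bigl[\{2\psi(S)(kI-S)-\psi(S)^2\}S^{-1}\bigr]+2\,\mathrm E_M[M^\top X\psi(S)S^{-1}]\\&=\sum_\eta P_\eta(M)\int\frac{2\psi(w)(k+J_\eta-w)-\psi(w)^2}{w}\,\mu_\eta(dw).\end{aligned}\tag{3.1}$$
If $\mu_\eta$ were the $\chi^2_{k+J_\eta+2}$ distribution, the integral would equal $\Delta(k+J_\eta+2)$. In general it is a different distribution, but it satisfies the chi-squared integration by parts formula as an inequality.

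**Lemma 3.1.** *Let $\mu=\mu_\eta$ and $a=k+J_\eta$. For every smooth non-decreasing $N$ that is constant near $0$ and near $\infty$,*
$$\int N(w)\frac{w-a}{w}\,\mu(dw)\ge2\int N'(w)\,\mu(dw).\tag{3.2}$$

*Proof.* Put $h(w)=N(w)/w$ and $g=Xh(S)$. Stein's identity reads
$$\mathrm E_M[(X-M)^\top g]=\mathrm E_M[\operatorname{div}g],\qquad(\operatorname{div}g)_{ij}=\sum_b\frac{\partial g_{bj}}{\partial X_{bi}}.\tag{3.3}$$
It applies because $g$ is smooth off an algebraic set of codimension $n-p+1\ge3$, and $g$ and its derivatives are $O(1+\|X\|^2+\operatorname{tr}S^{-1})$.

The function $\operatorname{div}g$ is equivariant, so it suffices to compute it at $S=\operatorname{diag}(s_1,\dots,s_p)$; see Matsuda (2023) for a general formula. Write $h[s,t]=\{h(s)-h(t)\}/(s-t)$, with $h[s,s]=h'(s)$. Then
$$\frac{\partial h(S)_{ji}}{\partial X_{bi}}=h[s_i,s_j](X_{bj}+\delta_{ij}X_{bi}).$$
Therefore
$$(\operatorname{div}g)_{ii}=nh(s_i)+2s_ih'(s_i)+\sum_{j\ne i}s_jh[s_i,s_j]=\frac{kN(s_i)}{s_i}+2N'(s_i)+\sum_{j\ne i}N[s_i,s_j].\tag{3.4}$$
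The last sum is non-negative, so $\operatorname{div}g\succeq kh(S)+2N'(S)$.

Now expand both sides of (3.3) by (2.1), using $X^\top g=N(S)$. The $W_\eta$ are homogeneous and linearly independent, so the coefficients agree:
$$\mathrm E^\eta[N(S)]-J_\eta\,\mathrm E^\eta[h(S)]=\mathrm E^\eta[\operatorname{div}g]\ge \mathrm E^\eta[kh(S)+2N'(S)].$$
This is (3.2). ∎

The next lemma shows that, up to a positive factor, the chi-squared distribution is the least favourable solution of (3.2). The function $\ell$ in its proof is a form of the kernel of Stein (1986).

**Lemma 3.2.** *Assume {A.1 & A.3}, and let $a\ge d-2$ be an integer. Let $\mu$ be a probability measure on $(0,\infty)$ with $\int w^{-1}d\mu<\infty$ that satisfies (3.2) for all $N$ as in Lemma 3.1. Then there is $c\ge1$ such that*
$$\int\frac{2\psi(w)(a-w)-\psi(w)^2}{w}\,\mu(dw)\ge c\,\Delta(a+2).$$

*Proof.* Let $\ell(t)=\int_{(0,t]}w^{-1}(a-w)\,\mu(dw)$. Taking $N=\pm1$ in (3.2) gives $\ell(\infty)=0$. Integration by parts then turns (3.2) into
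$$\int N'(t)\ell(t)\,dt\ge2\int N'\,d\mu.$$
Here $N'$ is an arbitrary non-negative test function. So $\mu$ has a density $f\le\ell/2$, and $\ell'(w)=(a-w)f(w)/w$.

Let $g$ be the $\chi^2_{a+2}$ density, so that $2g'(w)=(a-w)g(w)/w$. Then
$$\Bigl(\frac{\ell}{g}\Bigr)'(w)=\frac{a-w}{w\,g(w)}\Bigl\{f(w)-\frac{\ell(w)}2\Bigr\},$$
so $\ell/g$ attains its minimum at $a$. With $c=\ell(a)/\{2g(a)\}$ we have $\ell\ge2cg$, with equality at $0$, $a$ and $\infty$.

On $(0,a)$, the non-negative functions $\ell'$ and $2cg'$ have equal total mass, and the first is stochastically smaller. On $(a,\infty)$, the non-negative functions $-\ell'$ and $-2cg'$ have equal total mass, and the first is stochastically larger. Consequently
$$\int_0^\infty Q(w)\frac{a-w}{w}f(w)\,dw\ge c\int_0^\infty Q(w)\frac{a-w}{w}g(w)\,dw\tag{3.5}$$
whenever $Q$ is non-increasing on each of $(0,a)$ and $(a,\infty)$ and the integrals converge absolutely. The choice $Q(w)=w/(w-a)$ gives $c\ge1$.

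The assertion of the lemma is (3.5) with
$$Q(w)=2\psi(w)+\frac{\psi(w)^2}{w-a}.$$
On $(a,\infty)$ this function is non-increasing by A.1. On $(0,a)$, put $z=\psi(w)/(a-w)$. Then
$$Q'(w)=-2\psi'(w)(z-1)-z^2.$$
If $z\le1$, both terms are non-positive. If $z>1$, then $w+\psi(w)>a\ge d-2$, and A.3 gives
$$Q'(w)\le4(z-1)-z^2=-(z-2)^2\le0.$$
So $Q$ is non-increasing on $(0,a)$ as well. ∎

Now assume statement 1 and let $n-p+1\ge d$. Each $a=k+J_\eta$ is an integer with $a\ge d-2$, so $\Delta(a+2)\ge0$. By (3.1) and the two lemmas,
$$R(M,\hat M_{\rm EM})-R(M,\hat M_\psi)\succeq\sum_\eta\Delta(n-p+1+J_\eta)\,P_\eta(M)\succeq0.\tag{3.6}$$
This proves Theorem 1.1. ∎

## 4. Uniformity in dimensionality

Theorem 1.1 asks for one inequality in each dimension. Under A.2 the first of them implies the rest, and it is also necessary for each individual matrix size.

*Proof of Theorem 1.2.* Let $g_\nu$ be the $\chi^2_\nu$ density and $h(w)=\psi(w)^2/w$. By (1.3), $\Delta(\nu)=\int(4\Phi-1)hg_\nu$. For $\nu\ge d$, both $\Phi$ and $g_\nu/g_d$ are non-decreasing. As in Maruyama and Takemura (2025), the covariance inequality gives
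$$\frac{\Delta(\nu)}{\int hg_\nu}\ge\frac{\Delta(d)}{\int hg_d}.\tag{4.1}$$
Sufficiency now follows from (3.6). If $\Delta(d)>0$, every coefficient in (3.6) is positive, and the sum is positive definite by (2.2).

For necessity we may assume $p\ge2$. Let the first column of $M$ be zero, and let the other columns be $t$ times fixed orthonormal vectors. Write $X=(x,Y)$, $\beta=(Y^\top Y)^{-1}Y^\top x$ and $w_t=\|x-Y\beta\|^2$. Then $w_t\sim\chi^2_d$ for every $t$, and
$$S^{-1}=\begin{pmatrix}0&0\\0&(Y^\top Y)^{-1}\end{pmatrix}+\frac1{w_t}\begin{pmatrix}1\\-\beta\end{pmatrix}\begin{pmatrix}1\\-\beta\end{pmatrix}^{\!\top}.$$
Let $t\to\infty$ with the noise $X-M$ held fixed. Almost surely $S^{-1}\to w_\infty^{-1}e_1e_1^\top$, where $w_\infty\sim\chi^2_d$.

By the first line of (3.1), the $(1,1)$ entry of the risk difference is $\mathrm E[G(S)_{11}]$, where
$$G(w)=\{2\psi(w)(k-w)-\psi(w)^2\}/w.$$
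This is a continuous function of $1/w\in[0,\infty)$, so $G(S)_{11}\to G(w_\infty)$. Moreover, $|G(S)_{11}|$ is at most a constant times $1+(S^{-1})_{11}=1+1/w_t$, which is uniformly integrable. Hence the $(1,1)$ entry tends to $\Delta(d)$, and dominance forces $\Delta(d)\ge0$. ∎

Without A.3 both theorems fail, even for the Frobenius loss. The counterexample belongs to the family $\phi_2$ of Maruyama and Takemura (2025).

**Proposition 4.1.** *Let $k=15p$, $n=16p+1$, $d=k+2$ and*
$$\psi(w)=\frac{k}{1+\{5w/(4k)\}^{\sqrt k}}.$$
*Then A.1 and A.2 hold. For all large $p$, we have $\Delta(\nu)>0$ for every $\nu\ge d$, but $\operatorname{tr}R(0,\hat M_\psi)>\operatorname{tr}R(0,\hat M_{\rm EM})$.*

*Proof.* Here $\Phi(w)=k^{-1/2}\{5w/(4k)\}^{\sqrt k}$ is increasing. For large $k$ it exceeds $1/2$ on $w\ge0.9k$. Thus, with $W\sim\chi^2_d$,
$$\Delta(d)\ge\frac{\psi(2k)^2}{2k}\Pr(k\le W\le2k)-k\Pr(\chi^2_k<0.9k).$$
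The first term is $e^{-O(\sqrt k)}$ and the second is exponentially small in $k$. So $\Delta(d)>0$ for large $k$. Inequality (4.1), which does not use A.3, covers $\nu>d$.

At $M=0$, the empirical distribution of the eigenvalues of $S/k$ converges to a scaled Marchenko–Pastur (1967) law $m$. This law has a positive density on $(3/5,5/3)$ and no mass elsewhere. It satisfies $\int x\,dm=16/15$ and $\int x^{-1}dm=1$. Since $R(0,\hat M_{\rm EM})=(p+1)I$,
$$\frac{\operatorname{tr}R(0,\hat M_{\rm EM})}{kp}\to\frac1{15}=\int\frac{(x-1)^2}{x}\,dm.$$
On the other hand, $\psi(kx)/k\to1\{x<4/5\}$ locally uniformly away from $4/5$. The loss is non-negative, so
$$\liminf_{p\to\infty}\frac{\operatorname{tr}R(0,\hat M_\psi)}{kp}\ge\int_{x<4/5}x\,dm+\int_{x>4/5}\frac{(x-1)^2}{x}\,dm.$$
The right side exceeds $1/15$, because $x>(x-1)^2/x$ for $x>1/2$. ∎

## 5. Examples

In this section and the next, $d=k+2=n-p+1$.

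**Ridge estimators.** For $b>0$, let $\psi(w)=kb/(w+b)$. Then
$$\hat M_\psi=X\{I-k(S+bI)^{-1}\}.$$
Yuasa and Kubokawa (2020) studied ridge estimators of this kind under the Frobenius loss. Here $\Phi(w)=w/(kb)$ and the shrinkage factor is increasing, so A.1–A.3 hold. By Theorem 1.2, the values of $b$ for which $\hat M_\psi$ dominates $\hat M_{\rm EM}$ are exactly those for which the vector rule dominates $\hat\theta_{\rm JS}$ in dimension $n-p+1$.

Maruyama and Takemura (2025) found that $b=1$ works in every dimension, checking dimensions 3 to 7 numerically. Here is a direct verification. For $V\sim\chi^2_k$, use the identity
$$\mathrm E[(k-V)f(V)+2Vf'(V)]=0\tag{5.1}$$
with $f(v)=(v+1)^{-2}$. Together with (1.3), it gives
$$\Delta(d)=\mathrm E\frac{4V-k}{(V+1)^2}=\mathrm E\frac{V(3V-1)}{(V+1)^3}=k\,\mathrm E\frac{3W-1}{(W+1)^3},\qquad W\sim\chi^2_{k+2}.$$
The last integrand does not depend on $k$, and it changes sign once, from negative to positive. By the monotone likelihood ratio property it suffices to treat $k=1$.

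For $k=1$, (5.1) with $f(v)=(v+1)^{-1}$ gives $\mathrm E(V+1)^{-2}=1/2$. Also $\mathrm E(V+1)^{-1}$ is the normal Mills ratio at $1$, namely $0.655\ldots>5/8$. Hence $\Delta(3)=4\,\mathrm E(V+1)^{-1}-5/2>0$.

Therefore (1.5) improves on $\hat M_{\rm EM}$ by a positive definite matrix, for every $M$ and all $n\ge p+2$.

**Kubokawa's class.** Kubokawa (1994) showed that, under A.1, $\hat\theta_\psi$ dominates $\hat\theta_{\rm JS}$ in dimension $\nu$ whenever $\psi\le\psi_\nu$, where
$$\psi_\nu(w)=2\Big/\int_0^\infty(t+1)^{-\nu/2}\exp\Bigl\{\frac{wt}{2(t+1)}\Bigr\}\,dt.$$
The function $\psi_\nu$ increases with $\nu$, so $\psi\le\psi_d$ implies statement 2 of Theorem 1.1. Hence every $\psi\le\psi_d$ satisfying {A.1 & A.3} gives an estimator that dominates $\hat M_{\rm EM}$. This covers the positive-part rule $\psi(w)=(k-w)_+$ and $\psi_d$ itself, both of which have non-decreasing shrinkage factors.

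**The $q$-number rules.** Maruyama and Takemura (2026) consider the shrinkage factor $1/\sum_{i=0}^m(k/w)^i$. They verify A.2 and show, partly numerically, that $\Delta(d)\ge0$ for $m\ge0.95\sqrt k$. Condition A.1 is clear, and A.3 holds because the factor is increasing. Theorem 1.2 carries their conclusion to every matrix size with $n-p-1=k$.

**The singular value shrinkage prior.** We now prove Theorem 1.3.

*Proof of Theorem 1.3.* We first compare the two estimators pointwise. Start from
$$\det(M^\top M)^{-k/2}\propto\int_{\mathbb R^{p\times k}}e^{-\|MV\|^2/2}\,dV,$$
integrate out $M$, and put $U=(I+VV^\top)^{-1/2}V$. The Jacobian of this map is $\det(I+VV^\top)^{-(p+k+1)/2}$, and $p+k+1=n$. So the marginal density of $X$ is proportional to
$$\int\det(I+VV^\top)^{-n/2}e^{-\|XU\|^2/2}\,dV=\int_{UU^\top\prec I}e^{-\|XU\|^2/2}\,dU.$$
Hence $\hat M_{\rm SVS}=X(I-\mathrm E[UU^\top\mid X])$, where $U$ has density proportional to the last integrand. That is,
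$$\hat M_{\rm SVS}=\hat M_{\rm EM}+XH,\qquad H=kS^{-1}-\mathrm E[UU^\top\mid X],$$
and $H$ is equivariant.

Let $S=\operatorname{diag}(s_i)$, and let $u_i$ be the $i$th row of $U$. Given the other rows, $u_i$ is $\mathcal N_k(0,s_i^{-1}I)$ restricted to a bounded ellipsoid centred at $0$. Given also its direction, $s_i\|u_i\|^2$ is a $\chi^2_k$ variable truncated from above. Thus $s_i\mathrm E\|u_i\|^2<k$, and $0\prec H\preceq kS^{-1}$.

Next we show that both $\delta=\hat M_{\rm EM}$ and $\delta=\hat M_{\rm SVS}$ satisfy
$$\mathrm E_M[\delta^\top\delta]=(p+1)I+M^\top \mathrm E_M[\delta].\tag{5.2}$$
For $\hat M_{\rm EM}$, take $N=1$ in (3.3) and (3.4) to get $M^\top \mathrm E_M[XS^{-1}]=I-k\,\mathrm E_M[S^{-1}]$. Then (5.2) follows from $\mathrm E_M[S]=nI+M^\top M$.

For $\hat M_{\rm SVS}$, substitute $\Theta A$ for $\Theta$ in
$$\int e^{\operatorname{tr}X^\top\Theta-\|\Theta\|^2/2}\det(\Theta^\top\Theta)^{-k/2}\,d\Theta.$$
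The prior measure is multiplied by $|\det A|^{n-k}=|\det A|^{p+1}$. Differentiating at $A=I$ gives the posterior identity
$$\mathrm E[\Theta^\top\Theta\mid X]=(p+1)I+X^\top\delta.$$
The derivative of a posterior mean is the posterior covariance, so $\operatorname{div}\delta=\mathrm E[\Theta^\top\Theta\mid X]-\delta^\top\delta$. Stein's identity (3.3) with $g=\delta$ now gives (5.2).

By (5.2), $R(M,\delta)=(p+1)I+M^\top M-M^\top \mathrm E_M[\delta]$ for both estimators. Subtracting and using (2.1),
$$R(M,\hat M_{\rm EM})-R(M,\hat M_{\rm SVS})=\mathrm E_M[M^\top XH]=\sum_\eta J_\eta\,\mathrm E^\eta[H]\,P_\eta(M).$$
Every term on the right is positive semidefinite, and one of them is a positive multiple of $M^\top M$. So the quadratic form is positive at $c$ if $Mc\ne0$. The middle expression shows that it vanishes if $Mc=0$. ∎

The proof also shows that both risks equal $(p+1)\|c\|^2$ when $Mc=0$. This explains the nearly constant risk eigenvalue $4$ that Matsuda and Strawderman (2022) observed in simulations with $p=3$.

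## 6. Asymptotic risk gain

Inequality (3.6) also bounds the size of the improvement. For fixed $k$, the bound does not depend on the number of columns.

**Proposition 6.1.** *Assume {A.1 & A.3} and $\Delta(\nu)\ge0$ for all integers $\nu\ge d$. Let $f$ be convex on $[d,\infty)$, with $f(\nu)\le\Delta(\nu)$ at these integers. Then*
$$R(M,\hat M_{\rm EM})-R(M,\hat M_\psi)\succeq f(dI+M^\top M).$$

*Proof.* Both sides are equivariant in $M$, so it suffices to compare them at a unit eigenvector $v$ of $M^\top M$, with eigenvalue $\lambda$. By (2.2), the numbers $v^\top P_\eta(M)v$ form a probability distribution under which $J_\eta$ has mean $\lambda$. Apply Jensen's inequality to (3.6). ∎

To obtain a logarithmic gain, take
$$\psi(w)=\frac{2}{\log(1+w/\varepsilon)+2/k},\qquad\varepsilon>0.\tag{6.1}$$
The case $\varepsilon=1$ is due to Maruyama and Takemura (2025). Here $\Phi(w)=w/\{2(w+\varepsilon)\}$, and $k-\psi$ is concave and vanishes at $0$. So A.1–A.3 hold. With $V\sim\chi^2_k$,
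$$\Delta(d)=\frac1k\,\mathrm E\Bigl[\psi(V)^2\,\frac{V-\varepsilon}{V+\varepsilon}\Bigr].$$
As $\varepsilon\to0$, the negative part contributes $O(\varepsilon^{1/2})$, while the positive part contributes at least a constant times $(\log\varepsilon)^{-2}$. Hence $\Delta(d)>0$ for all sufficiently small $\varepsilon$.

**Proposition 6.2.** *Fix $k\ge1$, and let $v$ be a unit eigenvector of $M^\top M$ with eigenvalue $\lambda$. As $\lambda\to\infty$,*
$$v^\top\{R(M,\hat M_{\rm EM})-R(M,\hat M_\psi)\}v\ \ge\ \begin{cases}\dfrac{4k-o(1)}{\lambda^2}&\text{for the estimator (1.5)},\\[2ex]\dfrac{4-o(1)}{\lambda(\log\lambda)^2}&\text{for (6.1), with $\varepsilon$ fixed and }\Delta(d)>0.\end{cases}$$
*The $o(1)$ terms are uniform in $p$ and in the other singular values of $M$.*

*Proof.* Let $f_0(w)=4k/w^2$ in the first case and $f_0(w)=4/\{w(\log w)^2\}$ in the second. The last integrand in (1.3) is asymptotic to $f_0(w)$, is negative only on a bounded interval, and is at least $-k^2/w$. The contribution of that interval is exponentially small in $\nu$. The law of large numbers and Fatou's lemma then give $\liminf_{\nu\to\infty}\Delta(\nu)/f_0(\nu)\ge1$. Also $\Delta(\nu)>0$ for all $\nu\ge d$, by (4.1).

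Fix $0<\beta<1$, and choose $\nu_0$ such that $\beta f_0(\nu)\le\Delta(\nu)$ for $\nu\ge\nu_0$. The tangent line to the convex function $\beta f_0$ at $d+\lambda$ lies below $\beta f_0$. As $\lambda\to\infty$, it tends to zero uniformly on $[d,\nu_0]$. So for large $\lambda$ it lies below $\Delta$ at every integer $\nu\ge d$. Proposition 6.1, applied to this line, gives the lower bound $\beta f_0(d+\lambda)$. ∎

These are the rates and constants found by Maruyama and Takemura (2025) for vectors. For matrices they hold, as lower bounds, in each singular direction separately.

## 7. Concluding remarks

For monotone corrections satisfying the slope condition, dominance over the Efron–Morris estimator for all sizes with $n-p+1\ge d$ is decided at the origins of the vector problems. Two facts produce this reduction. Risk differences are mixtures of scalar quantities with positive semidefinite weights, and in each term the chi-squared distribution is least favourable up to a positive factor. The first fact holds for all orthogonally equivariant estimators satisfying the integrability condition of Theorem 2.1.

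The covariance has been assumed known, and we make no claim of admissibility. Indeed, $\hat M_{\rm SVS}$ is inadmissible under the Frobenius loss for $p\ge2$ (Matsuda, Komaki and Strawderman, 2023). We also do not know whether, under A.1 and A.3 alone, dominance over $\hat\theta_{\rm JS}$ in the single dimension $n-p+1$ implies dominance over $\hat M_{\rm EM}$.
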